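\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Nm}{\mathrm{Nm}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\bw}{\mathrm{bw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ph}[1]{\langle #1\rangle}

\title{Computing Quadratic Monomials on Reed-Solomon Encoded Data:\\ Bandwidth versus the Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

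\begin{document}
\maketitle

\begin{abstract}
A message $\mathbf f\in\F_q^k$ is stored with a Reed-Solomon code, and a user wants the product $f_if_j$ of two different message symbols. She may download arbitrary functions of the symbols held by $s$ available servers. Blackwell and Wootters stated that this takes $2\log_2q-O(1)$ bits for every $s\ge3$. We strengthen their bound when $s$ is small compared with $k$, and show that it is false when $s$ is large.

For fixed $k$, large $q$ and the worst set of $s\ge k$ servers, we prove a lower bound of $\beta(k,s)(\log_2q-3)$ bits. The explicit coefficient $\beta$ equals $k$ at $s=k$, is at least $2$ for $s\le4k-4$, and equals $s/(s-2k+2)$ afterwards. In the other direction, $(1+o(1))\log_2q$ bits suffice as $q\to\infty$, for every $f_if_j$ and in every characteristic, if a constant fraction of the $q$ servers is available. For $f_0f_1$, with $q$ odd or $k=2$, any sufficiently large constant number of servers gives $(1+\eps)\log_2q+O(1)$ bits. For $k=2$, fixed $s\ge3$ and odd $q\to\infty$, the optimal bandwidth on almost every set of $s$ servers is $(\min\{2,\frac s{s-2}\}+o(1))\log_2q$.
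\end{abstract}

\section{Introduction}

Let a message $\mathbf f=(f_0,\dots,f_{k-1})\in\F_q^k$ be stored with a Reed-Solomon (RS) code, so that the server with label $\alpha\in\F_q$ holds the value at $\alpha$ of $f(X)=\sum_af_aX^a$. A user wants to learn $g(\mathbf f)$ for some function $g$. Each available server sends her a function of its own symbol, and the \emph{bandwidth} is the total number of bits sent. Interpolation costs about $k\log q$ bits, and if $g$ maps onto $\F_q$ then no scheme uses fewer than $\log q$. (Logarithms are in base $2$.)

Many linear functions can be evaluated for much less than the cost of interpolation \cite{GW17,TYB18,SW21,CT22,KKKLW24}. Blackwell and Wootters \cite{BW26} began the study of non-linear functions with the monomials $g_{i,j}(\mathbf f)=f_if_j$, $i\ne j$. Their main theorem states that, for any number $s\ge3$ of available servers, the bandwidth $t$ satisfies
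\begin{equation}\label{eq:BW}
t\ge\begin{cases}2\log(q-1)-3& q\text{ odd},\\ 2\log(q-2)-4& q\text{ even}.\end{cases}
\end{equation}
This bound involves neither $k$ nor $s$, although both govern the cost of repairing a symbol. We therefore ask:
\begin{center}\itshape
How does the bandwidth of a quadratic monomial depend on\\ the dimension of the code and on the number of available servers?
\end{center}

\paragraph{Main Result in a Nutshell.} With $k$ servers, a product can cost as much as the whole message. Over large fields it costs at least $2\log q-O(1)$ bits with up to $4k-4$ servers, in the worst case over their labels. With a constant fraction of all servers it costs only $(1+o(1))\log q$ bits, which is optimal. In particular, \eqref{eq:BW} is not true for all $s$. Appendix~\ref{app} gives a counterexample that can be checked by hand and points to the gap in the proof. We use no result of \cite{BW26}.

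\subsection{Quadratic Monomial (QM) Recovery}

We work in the model of \cite{BW26}.

\begin{definition}\label{def:qm}
A \emph{scheme} for $g$ on $S\subseteq\F_q$ consists of leakage functions $\lambda_\alpha:\F_q\to\{0,1\}^{\ell_\alpha}$, with $\ell_\alpha\ge0$ for $\alpha\in S$, such that $(\lambda_\alpha(f(\alpha)))_{\alpha\in S}$ determines $g(\mathbf f)$ for all $\mathbf f\in\F_q^k$. Its bandwidth is $t=\sum_\alpha\ell_\alpha$. Let $\bw(g,S)$ be the least bandwidth of a scheme on $S$, or $\infty$ if there is none, and let
\[\bw(g,s)=\max_{|S|=s}\bw(g,S).\]
\end{definition}

A $t$-bit, $s$-server QM scheme in the sense of \cite[Definition 3]{BW26} exists exactly when $\bw(g_{i,j},s)\le t$. Enlarging $S$ cannot increase $\bw(g,S)$.

\subsection{Our Results}

For $s\ge k\ge2$, put $s_1=\max\{k+2,\,3k-6\}$ and
\[
\beta(k,s)=\begin{cases}
\dfrac{2s}{s-k+2}& k\le s\le s_1,\\[3mm]
\max\Big\{2,\dfrac{s}{s-2k+4}\Big\}& s_1<s\le4k-4,\\[3mm]
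\dfrac{s}{s-2k+2}& s>4k-4.
\end{cases}
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $k\ge2$ and distinct $i,j\in[0,k-1]$.
\begin{enumerate}[label=(\alph*)]
\item For every prime power $q\ge q_0(k)$ and every $s$ with $k\le s\le q$,
\[\bw(g_{i,j},s)\ge\beta(k,s)\,(\log q-3).\]
\item For all $\eps,\delta>0$, every prime power $q\ge q_1(k,\eps,\delta)$ and every $s$ with $\delta q\le s\le q$,
\[\log q\le\bw(g_{i,j},s)\le(1+\eps)\log q.\]
\end{enumerate}
\end{theorem}

The central case in \cite{BW26} is $k=2$, where $\beta(2,s)=\min\{2,\frac s{s-2}\}$ for $s\ge3$. In this case the lower bound holds for every set of servers, and in odd characteristic it is asymptotically attained by almost every set.

\begin{theorem}\label{thm:two}
Let $k=2$ and $s\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every $q$ and every $S\subseteq\F_q$ of size $s$, we have $\bw(g_{0,1},S)\ge\min\{2,\frac s{s-2}\}(\log q-3)$.
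\item For every $\eps>0$ there is $C=C(s,\eps)$ such that, for every $q$, all but a $C/q$ fraction of the sets $S\subseteq\F_q$ of size $s$ satisfy
\[
\bw(g_{0,1},S)\le\begin{cases}\big(\min\{2,\frac s{s-2}\}+\eps\big)\log q+C& q\text{ odd},\\[1mm] \big(\frac{s+2}{s-2}+\eps\big)\log q+C& q\text{ even}.\end{cases}
\]
\end{enumerate}
\end{theorem}

Our last result needs only a constant number of servers, and these may be chosen adversarially.

\begin{theorem}\label{thm:const}
For every $k\ge2$ and $\eps>0$ there is $C=C(k,\eps)$ such that, whenever $C<s\le q$, we have $\bw(g,s)\le(1+\eps)\log q+C$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $g(\mathbf f)=f_i$ is a message symbol;
\item $g=g_{0,1}$, and $q$ is odd or $k=2$.
\end{enumerate}
\end{theorem}

These results compare with \cite{BW26} as follows.
\begin{itemize}
\item For $k\ge3$, Theorem~\ref{thm:main}(a) has a larger leading coefficient than \eqref{eq:BW} when $k\le s\le\max\{k+2,4k-9\}$. For $k\le s\le4k-5$ and large $q$, our proof also establishes \eqref{eq:BW} with a better additive constant (Remark~\ref{rem:const}).
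\item Theorem~\ref{thm:main}(b) shows that the best coefficient valid for all $s$ is $1$, for every $k,i,j$. By Theorem~\ref{thm:const}(b), \eqref{eq:BW} fails even for constant $s$, so it would still fail if every available server had to send at least one bit.
\item Blackwell and Wootters ask whether, for $k>2$, message symbols can be recovered with about $\log q$ bits, and quadratic monomials with about $2\log q$ bits. Theorem~\ref{thm:const}(a) gives a positive answer to both questions for fixed $k$ and large $s$.
\end{itemize}
Their separate theorem on $\F_p$-linear leakage is not affected. Our schemes that go below $2\log q$ for a product use non-linear leakage.

\subsection{Technical Overview}

\paragraph{Step 1: Reduction to three parties.} Take two groups of $k-1$ servers and consider only messages $f=xu+yv$, where $u$ vanishes on the second group and $v$ on the first. The first group sees only $x$, the second sees only $y$, and $f_if_j$ is a quadratic form $Q(x,y)$. We merge all other servers into a third party that sees everything.

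\paragraph{Step 2: Counting collisions.} If the third party says little, then two random inputs on which the first two parties agree often have the same value of $Q$. The pairs $((x,x'),(y,y'))$ with $Q(x,y)=Q(x',y')$ essentially form a Cayley graph, whose eigenvalues are controlled by Weil's bounds. It follows that the third party sends nearly $\log q$ bits unless the total is nearly $2\log q$. Putting the servers that send the most into the two groups gives the lower bound. For small $s$ we also use overlapping groups and groups of size $k-2$.

\paragraph{Step 3: Squaring and aligning.} The squares $f(\alpha)^2$ form an RS codeword, one of whose message symbols is $2f_0f_1$. The servers send digits of multiples of these squares. The multipliers are chosen so that the other message symbols contribute few different terms, which the user cancels.

\paragraph{Step 4: Separating products of equal degree.} Squaring cannot tell $f_if_j$ from $f_af_b$ when $a+b=i+j$. A derivation of the field would separate them, but finite fields have no nonzero derivation. We build an approximate one by differentiating digit expansions. Its errors are carries, and correcting them is cheap because each carry is reused many times.

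\subsection{Related Work}

\paragraph{Computing linear functions.} Repairing one symbol from $s$ servers takes at least $\frac s{s-k+1}\log q$ bits \cite{DGW10}, and repairing two takes at least $\frac{2s}{s-k+2}\log q$ bits \cite{CJMRS13}. Suitable RS codes meet both bounds \cite{TYB18}. The first range of $\beta$ says that the bound for two symbols applies even when only one product is wanted. More general linear functions are treated in \cite{SW21,KKKLW24}.

Our schemes borrow several tools. Sending rounded multiples of a symbol over a prime field is the method of Con and Tamo \cite{CT22}. Boxes of monomial multipliers come from asymptotic interference alignment \cite{CJ08,CJMRS13,MOMK14}. Applying a common hash to the terms of a sum goes back to K\"orner and Marton \cite{KM79}. Sets with one large and several small arithmetic projections, as in Lemma~\ref{lem:patterns}, are familiar from the Kakeya problem \cite{KT99}.

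\paragraph{Secret sharing.} Local multiplication of Shamir shares is classical \cite{BGW88}. Fosli, Ishai, Kolobov and Wootters \cite{FIKW22} showed that the optimal amortized download rate of $\tau$-private, $s$-server \emph{linear} homomorphic secret sharing for polynomials of degree $d$ is $1-d\tau/s$. For $d=2$ and $\tau=k-1$, this is the reciprocal of the last expression for $\beta$. Their lower bound concerns independently shared inputs and linear reconstruction. Ours concerns a single codeword and arbitrary reconstruction.

\paragraph{Spectral bounds.} Theorem~\ref{thm:key}(b) is the standard two-source argument for the inner product \cite{CG88}. Theorem~\ref{thm:key}(a) follows the spectral approach to incidences over finite fields, as in \cite{Vin11}.

\subsection{Open Questions}
\begin{itemize}
\item For $k=2$, even $q$ and $s\ge5$, the coefficient for almost all $S$ lies between $\frac s{s-2}$ and $\min\{2,\frac{s+2}{s-2}\}$. What is it? What is the coefficient for the worst $S$, in either parity?
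\item For $k\ge3$ and fixed $s>k$, we have not shown that $\beta(k,s)$ is optimal. Can it be replaced by $\min\{\frac{2s}{s-k+2},\frac s{s-2k+2}\}$ in the middle range?
\item Does Theorem~\ref{thm:main}(b) hold with a constant number of servers for all $i,j$ and $q$?
\end{itemize}

\section{Preliminaries}

Throughout, $q=p^e$ with $p$ prime, and $\Tr:\F_q\to\F_p$ is the trace. We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. The \emph{height} of an integer polynomial is the largest absolute value of a coefficient. We use the following two published results.

\begin{theorem}[Weil]\label{thm:weil}
Let $\chi$ be a multiplicative character of $\F_q$.
\begin{enumerate}[label=(\alph*)]
\item \cite[Theorem 5.41]{LN97} Suppose that $\chi$ has order $d>1$, and put $\chi(0)=0$. If a nonzero $h\in\F_q[X]$ has $r$ distinct roots in $\overline{\F}_q$, one of which has multiplicity not divisible by $d$, then $|\sum_x\chi(h(x))|\le(r-1)\sqrt q$.
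\item \cite{Wei48,Con02} If $\psi$ is a nontrivial additive character and $a\ne0$, then for every $c$, $|\sum_{x\ne0}\chi(x)\psi(ax+c/x)|\le2\sqrt q$. This holds in every characteristic. (For $c=0$ it is the bound for Gauss sums.)
\end{enumerate}
\end{theorem}

\begin{theorem}[Erd\H{o}s \cite{Erd64}]\label{thm:erdos}
For all $r,n\ge1$ and $\delta>0$ there is $n'$ such that every subset of $[n']^r$ of density at least $\delta$ contains a product of $r$ sets of size $n$.
\end{theorem}

\subsection{Digits and Hashing}

For $y\in\F_q$ let $\ph y=\Tr(y)/p\in\mathbb R/\Z$. This map is additive. Let $\|\cdot\|$ denote distance to $0$ in $\mathbb R/\Z$. A \emph{precision} is an integer $U$ with $U=p$ or $9\le U<p$. We put $U_*=p$ in the first case and $U_*=U/3$ in the second, so that $\log U_*\ge\frac12\log U$. Elements $w_1,\dots,w_m\in\F_q$ are \emph{$U$-independent} if $\sum_on_ow_o\ne0$ for every nonzero integer vector $(n_o)$ with all $|n_o|<U$.

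\begin{lemma}\label{lem:hash}
If $w_1,\dots,w_m$ are $U$-independent, there is $\Gamma\subseteq\F_q$ with $|\Gamma|\le\frac{\log q}{m\log U_*}+1$ such that every $y\in\F_q$ is determined by approximations, to within $1/(4U)$, of the numbers $\ph{\gamma w_oy}$ for $\gamma\in\Gamma$ and $o\in[m]$.
\end{lemma}
\begin{proof}
Consider the Fej\'er kernel
\[F(\xi)=\sum_{|n|<U}(U-|n|)\exp(2\pi\sqrt{-1}\,n\xi)=\Big(\frac{\sin\pi U\xi}{\sin\pi\xi}\Big)^2.\]
For $y\ne0$ and uniform $\gamma\in\F_q$, independence gives $\mathbb E\prod_oF(\ph{\gamma w_oy})=U^m$. If $\|\xi\|\le1/(2U)$, then $F(\xi)\ge4U^2/\pi^2\ge U^2/3$. If moreover $U=p$ and $\xi$ is a multiple of $1/p$, then $\xi=0$ and $F(\xi)=U^2$. By Markov's inequality, the probability that $\|\ph{\gamma w_oy}\|\le1/(2U)$ for all $o$ is at most $U_*^{-m}$.

Choose $\lfloor\log q/(m\log U_*)\rfloor+1$ independent elements $\gamma$. By a union bound, with positive probability no $y\ne0$ satisfies these inequalities for all of them. The difference of two elements with the same approximations does satisfy them, so it is $0$.
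\end{proof}

\begin{definition}\label{def:digit}
Fix an integer $H\ge1$ and a precision $U$. The \emph{digit} of $y\in\F_q$ is $\ph y$ if $U=p$. Otherwise it is a nearest multiple of $1/(4HU)$ to $\ph y$.
\end{definition}

A digit gives $\ph y$ to within $1/(8HU)$. For each $\eps>0$ there is an integer $U_0=U_0(H,\eps)\ge9$ such that a digit takes at most $U_*^{1+\eps}$ values whenever $U=p$ or $U\ge U_0$. In that case a server can send $n$ digits using at most $n(1+\eps)\log U_*+1$ bits.

\begin{lemma}\label{lem:promise}
Suppose that $h$ parties each hold an element of $\F_q$, and that the sum of these elements lies in a known set $\cK$. Then the user can learn the sum from simultaneous messages of total length $O_h(\log(2|\cK|))$.
\end{lemma}
\begin{proof}
For $y\ne0$ and uniform $\rho$, the value $\ph{\rho y}$ is a uniform multiple of $1/p$, so $\Pr[\|\ph{\rho y}\|<1/4]\le2/3$. By a union bound there are $O(\log(2|\cK|))$ multipliers $\rho$ such that any distinct $\kappa,\kappa'\in\cK$ have $\|\ph{\rho(\kappa-\kappa')}\|\ge1/4$ for one of them. For each multiplier, the party holding $y$ sends $\ph{\rho y}$ to within $1/(10h)$.
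\end{proof}

\section{A Key Bound}

Let $\cX$ be a finite set. We say that $Q:\cX\times\cX\to\F_q$ has an \emph{$(L_1,L_2,L_3)$-protocol} if $Q(x,y)$ is determined by $(A_1(x),A_2(y),A_3(x,y))$, for some functions $A_r$ taking at most $L_r$ values.

\begin{theorem}\label{thm:key}
Suppose that $Q$ has an $(L_1,L_2,L_3)$-protocol, and put $L=L_1L_2$.
\begin{enumerate}[label=(\alph*)]
\item If $\cX=\F_q$ and $Q=ax^2+bxy+cy^2$, where $b\ne0$, $b^2\ne4ac$ and $(a,c)\ne(0,0)$, then
\[\frac1{L_3}\le\frac7q+\frac{3L}{q^2}.\]
\item If $\cX=\F_q^2$ and $Q=(x_1+y_1)(x_2+y_2)$, then
\[\frac1{L_3}\le\frac1q+\frac{\sqrt L}{q^2}.\]
\end{enumerate}
\end{theorem}

Choose $x\in\cX$ uniformly, and then choose $x'$ uniformly in the fiber of $A_1$ containing $x$. Let $P_1$ be the probability mass function of $(x,x')$. Independently, choose $(y,y')$ in the same way using $A_2$, with mass function $P_2$. Let $E$ be the event that $Q(x,y)=Q(x',y')$.

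\begin{observation}\label{obs:coll}
We have $\Pr[E]\ge1/L_3$ and $\|P_1\|_2\le\sqrt{L_1}/|\cX|$. For any fixed map $\pi:\cX\to\cX$, we have $\Pr[x'=\pi(x)]\le L_1/|\cX|$. The same bounds hold for $(y,y')$ with $L_2$.
\end{observation}
\begin{proof}
Conditioned on $(A_1(x),A_2(y))$, the pairs $(x,y)$ and $(x',y')$ are independent and identically distributed. So they have the same value of $A_3$ with probability at least $1/L_3$, and then $E$ holds. For each fiber $F$ of $A_1$, the function $P_1$ equals $1/(|\cX||F|)$ on $F\times F$. Thus each fiber contributes $1/|\cX|^2$ to $\|P_1\|_2^2$, and at most $1/|\cX|$ to $\Pr[x'=\pi(x)]$.
\end{proof}

For part (a) we work in the ring $\F_q[\iota]/(\iota^2-1)$. Put $\re(x+x'\iota)=x$ and $\Nm(x+x'\iota)=x^2-x'^2$. The norm $\Nm$ is multiplicative, and the group $G$ of units consists of the elements of nonzero norm.

\begin{lemma}\label{lem:conic}
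Let $a,b\ne0$ and $b^2\ne4ac$, and let $Z=\{w\in G:a\Nm(w)+b\,\re(w)+c=0\}$. Then $|Z|/|G|\le1/(q-1)$, and every nontrivial character of $G$ has sum over $Z$ at most $2\sqrt q$ in absolute value.
\end{lemma}
\begin{proof}
\emph{Odd $q$.} The map $x+x'\iota\mapsto(w_1,w_2)=(x+x',x-x')$ identifies $G$ with $(\F_q^*)^2$, and the equation of $Z$ becomes $w_2(2aw_1+b)=-(bw_1+2c)$. The polynomials $2ar+b$ and $br+2c$ have no common root, so
\[Z=\Big\{\Big(r,-\frac{br+2c}{2ar+b}\Big):r(br+2c)(2ar+b)\ne0\Big\}.\]
Let $\chi$ have order $q-1$. A nontrivial character of $G$ has the form $\chi(w_1^mw_2^n)$, with $m,n\in[q-1]$ not both equal to $q-1$. Up to sign, its sum over $Z$ is
\[\sum_{r\in\F_q}\chi\big(r^m(br+2c)^n(2ar+b)^{2(q-1)-n}\big).\]
If $n<q-1$, the multiplicity of the root $-b/(2a)$ is not divisible by $q-1$. If $n=q-1$, the same is true of the root $0$. There are at most three roots, so Theorem~\ref{thm:weil}(a) gives the bound.

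\emph{Even $q$.} Now $(1+\iota)^2=0$, and $(r,h)\mapsto r(1+h(1+\iota))$ is an isomorphism $\F_q^*\times(\F_q,+)\to G$. The image $w$ of $(r,h)$ has $\Nm(w)=r^2$ and $\re(w)=r(1+h)$. So $Z$ is the graph $h=1+(ar+c/r)/b$. Up to sign, a nontrivial character sums over $Z$ to $\sum_{r\ne0}\chi(r)\psi(ar+c/r)$, with $\chi,\psi$ not both trivial. This is $0$ if $\psi$ is trivial, and otherwise Theorem~\ref{thm:weil}(b) applies.

In both cases $|Z|\le q-1$ and $|G|\ge(q-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
(a) By symmetry, assume $a\ne0$. Put $\mathbf x=x+x'\iota$ and $\mathbf y=y+y'\iota$. The event $E$ is
\begin{equation}\label{eq:E}
a(x^2-x'^2)+b(xy-x'y')+c(y^2-y'^2)=0.
\end{equation}
Suppose first that $\mathbf x,\mathbf y\in G$. Since $\re(\mathbf x/\mathbf y)=(xy-x'y')/\Nm(\mathbf y)$, equation \eqref{eq:E} says that $\mathbf x/\mathbf y\in Z$. The $G\times G$ matrix with entries $1_Z(\mathbf x/\mathbf y)$ is diagonalized by the characters of $G$. By Lemma~\ref{lem:conic}, it differs from the constant matrix with entries $|Z|/|G|$ by a matrix of operator norm at most $2\sqrt q$. Hence
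\[\Pr[E\text{ and }\mathbf x,\mathbf y\in G]\le\frac1{q-1}+2\sqrt q\,\|P_1\|_2\|P_2\|_2\le\frac2q+\frac{2\sqrt L}{q^{3/2}}\le\frac3q+\frac L{q^2}.\]
If $\mathbf x\notin G$, then $x'=\tau x$ for some $\tau=\pm1$, and \eqref{eq:E} factors as
\[(y-\tau y')\big(bx+c(y+\tau y')\big)=0.\]
By Observation~\ref{obs:coll}, $\Pr[x'=\tau x,\ y'=\tau y]\le L/q^2$. The second factor vanishes with probability $1/q$, because $b\ne0$ and $x$ is uniform and independent of $(y,y')$. The case $\mathbf y\notin G$ is symmetric, and leads to the same events $\{x'=\tau x,\ y'=\tau y\}$. So the non-units contribute at most $2L/q^2+4/q$ to $\Pr[E]$. Add the two contributions and use $\Pr[E]\ge1/L_3$.

(b) The probability of $E$ is the average, over the $q$ additive characters $\psi$, of $\mathbb E\,\psi(Q(x,y)-Q(x',y'))$. For nontrivial $\psi$, the $q^4\times q^4$ matrix with entries $\psi(x_1y_2+x_2y_1-x_1'y_2'-x_2'y_1')$ has orthogonal rows, so its operator norm is $q^2$. The other terms of $Q(x,y)-Q(x',y')$ only multiply $P_1$ and $P_2$ by functions of modulus one. So the expectation has absolute value at most $q^2\|P_1\|_2\|P_2\|_2\le\sqrt L/q^2$. The trivial character contributes $1/q$ to the average.
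\end{proof}

\section{Proof of the Lower Bounds}

Fix $i\ne j$ and a scheme for $g_{i,j}$ on $S$ of bandwidth $t$. Write $\Lambda=\log q-3$, and $\ell(S')=\sum_{\alpha\in S'}\ell_\alpha$ for $S'\subseteq S$.

\subsection{Reduction to Three Parties}

\begin{definition}\label{def:good}
For distinct $(k-1)$-sets $S_1,S_2\subseteq S$, let $u=\prod_{\alpha\in S_2}(X-\alpha)$ and $v=\prod_{\alpha\in S_1}(X-\alpha)$. The pair $S_1,S_2$ is \emph{good} if the coefficients of $u,v$ satisfy $(u_iu_j,v_iv_j)\ne(0,0)$ and $u_iv_j\ne\pm u_jv_i$. The set $S$ is \emph{generic} if $|S|\ge k$ and all such pairs are good.
\end{definition}

\begin{lemma}\label{lem:reduce}
\begin{enumerate}[label=(\alph*)]
\item If $S_1,S_2$ is a good pair, then
\[t\ge\Lambda+\ell(S_1\cup S_2)\qquad\text{or}\qquad t\ge2\Lambda+\ell(S_1\cap S_2).\]
\item If $S$ is generic and $S_1,S_2\subseteq S$ have size $k-2$, then
\[t\ge\Lambda+\ell(S_1\cup S_2)\qquad\text{or}\qquad t\ge2\Lambda+\tfrac12\big(\ell(S_1)+\ell(S_2)\big).\]
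\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run the scheme on $f=xu+yv$. The servers in $S_1\cap S_2$ hold $0$. Those in $S_1\setminus S_2$ hold functions of $x$, and those in $S_2\setminus S_1$ hold functions of $y$. This gives a protocol for $Q=(xu_i+yv_i)(xu_j+yv_j)$ with
\begin{equation}\label{eq:L}
\log L=\ell(S_1\cup S_2)-\ell(S_1\cap S_2),\qquad\log L_3=t-\ell(S_1\cup S_2).
\end{equation}
Here $a=u_iu_j$, $c=v_iv_j$, $b=u_iv_j+u_jv_i$ and $b^2-4ac=(u_iv_j-u_jv_i)^2$. Theorem~\ref{thm:key}(a) applies, and gives $L_3\ge q/8$ or $LL_3\ge q^2/24\ge(q/8)^2$.

(b) The polynomials of degree less than $k$ vanishing on a $(k-2)$-set $S'\subseteq S$ form a space of dimension $2$. Extend $S'$ in two ways by a point of $S$. The resulting pair is good, so $f\mapsto(f_i,f_j)$ is a bijection from this space to $\F_q^2$. For $x,y\in\F_q^2$, let $f^x$ be the polynomial vanishing on $S_2$ with image $x$, and let $\hat f^y$ be the one vanishing on $S_1$ with image $y$. Running the scheme on $f^x+\hat f^y$ gives a protocol for $(x_1+y_1)(x_2+y_2)$ that satisfies \eqref{eq:L}. Theorem~\ref{thm:key}(b) gives $L_3\ge q/2$ or $L_3\sqrt L\ge q^2/2$.
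\end{proof}

\begin{lemma}\label{lem:generic}
If $s\ge k$ and $q>7s^{2k-2}$, there is a generic set of size $s$.
\end{lemma}
\begin{proof}
Treat the $s$ points as variables. The coefficients of $u$ and $v$ are elementary symmetric polynomials up to sign, so they are nonzero. The ratio $v_i/v_j$ is homogeneous of degree $j-i\ne0$, so it is not constant. It is symmetric in the variables of $S_1$, so it depends on each of them. One of these variables does not occur in $u$, and therefore $v_i/v_j\ne\pm u_i/u_j$.

Thus $u_iu_j(u_i^2v_j^2-u_j^2v_i^2)$ is a nonzero polynomial, of degree at most $6$ in each variable. Multiply these polynomials over all pairs $S_1,S_2$, and multiply by the Vandermonde determinant. The product has degree at most $7s^{2k-2}<q$ in each variable, so it is nonzero at some point of $\F_q^s$.
\end{proof}

\subsection{Choosing the Groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
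Let $q\ge16$ be so large that $q>7(k\log q)^{2k-2}$. If $s\ge k\log q$, then $\beta(k,s)\Lambda=\frac s{s-2k+2}\Lambda\le\log q$, and the bound holds because $g_{i,j}$ is onto. Otherwise, take a generic $S$ from Lemma~\ref{lem:generic} and a scheme on it.

Order the servers by decreasing $\ell_\alpha$, and let $I_r$ be the set of the first $r$. Then $\ell(I_r)\ge rt/s$. Whenever $0\le r\le r'\le s$ and $r+r'$ is even, there are sets $S_1,S_2$ of size $(r+r')/2$ with intersection $I_r$ and union $I_{r'}$. We make three choices.
\begin{enumerate}
\item If $s\le k+2$, use Lemma~\ref{lem:reduce}(a) with $(r,r')=(k-2,k)$. It gives $(s-k)t\ge s\Lambda$ or $(s-k+2)t\ge2s\Lambda$. The first inequality implies the second, since $2(s-k)\le s-k+2$.
\item Use Lemma~\ref{lem:reduce}(b) with $r'=\min\{s,2k-4\}$ and $r=2k-4-r'$. As $\ell(S_1)+\ell(S_2)=\ell(I_r)+\ell(I_{r'})$, it gives $(s-r')t\ge s\Lambda$ or $(s-k+2)t\ge2s\Lambda$. If $s\le3k-6$, the first inequality implies the second. If $s>3k-6$, then $r'=2k-4$ and the second implies the first.
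\item If $s>s_1$, then $s>2k-2$. Use Lemma~\ref{lem:reduce}(a) with $(r,r')=(0,2k-2)$. It gives $t\ge\min\{\frac s{s-2k+2},2\}\Lambda$, and the minimum is $2$ exactly when $s\le4k-4$.
\end{enumerate}
The first two choices cover $s\le s_1$, and the last two cover $s>s_1$.
\end{proof}

\begin{remark}\label{rem:const}
Let $s=4k-5$ and suppose that $t\le2\log q$. The choice $(r,r')=(0,2k-2)$ has $LL_3=2^t$ and $L_3\le q^{(4k-6)/(4k-5)}$. Theorem~\ref{thm:key}(a) then gives $2^t\ge(1-o(1))q^2/3$. By monotonicity, $\bw(g_{i,j},s)\ge2\log q-2$ for all $s\le4k-5$ once $q$ is large in terms of $k$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
We may assume $q>8$. By adding a server if $s=3$, we may also assume $s\ge4$. For distinct $\alpha,\alpha'$, the pair $\{\alpha\},\{\alpha'\}$ is good unless $\alpha'=-\alpha$. The graph of good pairs has minimum degree at least $s-2\ge s/2$, so it has a Hamiltonian cycle by Dirac's theorem. If $t<2\Lambda$, then Lemma~\ref{lem:reduce}(a) gives $t\ge\Lambda+\ell_\alpha+\ell_{\alpha'}$ for each edge of this cycle. Summing yields $st\ge s\Lambda+2t$.
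\end{proof}

\section{Schemes with a Constant Number of Servers}

\subsection{Recovering One Coefficient}

Fix $K\ge2$ and $r\in[0,K-1]$. We show how to recover the coefficient $h_r$ of a polynomial $h$ of degree less than $K$. Let $\mathbf e_1,\dots,\mathbf e_s$ be the standard basis of $\Z^s$, and put $\pi_a(l,v)=v+a\mathbf e_l$ for $(l,v)\in[s]\times\Z^s$.

\begin{definition}
A \emph{pattern} on $s$ servers is a finite set $\cM\subseteq[s]\times\Z^s$ on which $\pi_r$ is injective and for which
\[m:=|\cM|-\sum_{a\in[0,K-1]\setminus\{r\}}|\pi_a(\cM)|>0.\]
Its \emph{overhead} is $|\cM|/m$.
\end{definition}

\begin{lemma}\label{lem:align}
For every pattern $\cM$ and $\eps>0$ there is $C$ with the following property. For every $q$ there is a nonzero $\Delta\in\F_p[X_1,\dots,X_s]$ of degree at most $C$ such that, if $\alpha\in\F_q^s$ and $\Delta(\alpha)\ne0$, then the $\alpha_l$ are distinct and $h_r$ can be recovered from servers holding $h(\alpha_1),\dots,h(\alpha_s)$ with at most $(1+\eps)\frac{|\cM|}m\log q+C$ bits.
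\end{lemma}
\begin{proof}
Consider the vectors in $\Z^{\cM}$ that sum to zero on every fiber of every $\pi_a$ with $a\in[0,K-1]\setminus\{r\}$. They form the kernel of an integer matrix, which is a direct summand of $\Z^{\cM}$ of rank at least $m$. So there are such vectors $n^{(1)},\dots,n^{(m)}$ that are linearly independent modulo every prime. Since $\pi_r$ is injective, the Laurent polynomials
\[w_o=\sum_{(l,v)\in\cM}n^{(o)}_{l,v}X^{v+r\mathbf e_l}\qquad(o\in[m])\]
are also linearly independent modulo every prime. For $\alpha\in(\F_q^*)^s$ we have $\alpha^vh(\alpha_l)=\sum_ah_a\alpha^{\pi_a(l,v)}$, and hence
\begin{equation}\label{eq:align}
\sum_{(l,v)\in\cM}n^{(o)}_{l,v}\,\alpha^vh(\alpha_l)=w_o(\alpha)\,h_r.
\end{equation}

Let $H=\max_o\|n^{(o)}\|_1$ and $U=\min\{p,U_0(H,\eps)\}$. Let $\Delta$ be the product of the Vandermonde determinant, of $X_1\cdots X_s$, and of all nontrivial integer combinations $\sum_oc_ow_o$ with $|c_o|<U$, each cleared of its monomial denominator. Since $U\le p$, every factor is nonzero modulo $p$. Since $U\le U_0$, the degree is bounded independently of $q$.

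If $\Delta(\alpha)\ne0$, the elements $w_o(\alpha)$ are $U$-independent. Take $\Gamma$ from Lemma~\ref{lem:hash}. For each $\gamma\in\Gamma$ and $(l,v)\in\cM$, server $l$ sends the digit of $\gamma\alpha^vh(\alpha_l)$. By \eqref{eq:align}, the user obtains each $\ph{\gamma w_o(\alpha)h_r}$ to within $1/(8U)$, and so learns $h_r$. The bandwidth is at most $|\Gamma||\cM|(1+\eps)\log U_*+s$, which gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:patterns}
\begin{enumerate}[label=(\alph*)]
\item For $K=3$, $r=1$ and $s\ge3$, the set $\cM_n=[s]\times\{2v:v\in[0,n-1]^s\}$ is a pattern for large $n$, and its overhead tends to $s/(s-2)$ as $n\to\infty$.
\item For all $K$ and $r$ there are patterns with overhead arbitrarily close to $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The only odd coordinate of $2v+\mathbf e_l$ identifies $l$, so $\pi_1$ is injective. Also $|\cM_n|=sn^s$, $|\pi_0(\cM_n)|=n^s$ and $n^s\le|\pi_2(\cM_n)|\le(n+1)^s$.

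(b) Let $J=[0,K-1]\setminus\{r\}$, and index the servers by $x\in[0,n-1]^J$. For $b\in J$ and $y\in[0,n-1]$, let $d_{b,y}=\mathbf e_x-\mathbf e_0$, where $x$ has entry $y$ at $b$ and zeros elsewhere. For any $x$, put $\rho_x=\mathbf e_x-\mathbf e_0-\sum_bd_{b,x_b}$. The vector $\mathbf e_0$, the nonzero $d_{b,y}$ and the nonzero $\rho_x$ form a basis of $\Z^s$, since they arise from the standard basis by a unitriangular change.

Let $\Phi$ be the set of combinations of the nonzero $\rho_x$ with coefficients in $[R]$, and let
\[\cM=\Big\{\Big(x,\ \varphi-\sum_{b\in J}b\,d_{b,x_b}\Big):x\in[0,n-1]^J,\ \varphi\in\Phi\Big\}.\]
The map $\pi_a$ sends the displayed element to
\[a\mathbf e_0+\sum_{b\in J}(a-b)d_{b,x_b}+(\varphi+a\rho_x).\]
For $a=r$, the middle sum determines $x$, and the last term then determines $\varphi$. For $a\in J$, the middle sum does not involve $x_a$, and the last term takes at most $2|\Phi|$ values if $R$ is large. So $|\pi_a(\cM)|\le2|\cM|/n$ for $a\in J$, and $m\ge(1-2K/n)|\cM|$. Now take $n$ large.
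\end{proof}

\subsection{Recovering the Product}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
We obtain a scheme for every tuple $\alpha$ outside the zero set of a nonzero polynomial $\Delta$ of bounded degree. This suffices by the Schwartz--Zippel lemma.

\emph{Odd $q$.} For $s=3$, use interpolation. Otherwise, each server squares its symbol. The coefficient of $X$ in $f^2$ is $2f_0f_1$, so Lemmas~\ref{lem:align} and~\ref{lem:patterns}(a) apply.

\emph{Even $q$.} Let $\phi(y)=\sum_{0\le a<b<e}y^{2^a+2^b}$. This is the second elementary symmetric function of the conjugates of $y$, so it lies in $\F_2$. Expanding gives
\[\phi(y+y')=\phi(y)+\phi(y')+\Tr(y)\Tr(y')+\Tr(yy').\]
Take $n^{(o)}$, $w_o$, $\Delta$ and $\Gamma$ from the proof of Lemma~\ref{lem:align} for the pattern $\cM_n$; here $U=p=2$. For $\gamma\in\Gamma$ and $(l,2v)\in\cM_n$, put $c=\sqrt\gamma\,\alpha^v$. Server $l$ sends the bit
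\begin{equation}\label{eq:even}
\phi(cf(\alpha_l))=\phi(cf_0)+\phi(c\alpha_lf_1)+\Tr(cf_0)\Tr(c\alpha_lf_1)+\Tr(\gamma\alpha^{2v+\mathbf e_l}f_0f_1).
\end{equation}
Servers $l=1,2$ also send $\Tr(\sqrt\gamma\,\alpha^vf(\alpha_l)/(\alpha_1-\alpha_2))$ for all $\gamma\in\Gamma$ and $v\in[0,n]^s$. Since
\[f_0=\frac{\alpha_1f(\alpha_2)-\alpha_2f(\alpha_1)}{\alpha_1-\alpha_2},\qquad f_1=\frac{f(\alpha_1)-f(\alpha_2)}{\alpha_1-\alpha_2},\]
these bits let the user remove the third term of \eqref{eq:even}. For fixed $\gamma$, the first term depends only on $\pi_0(l,2v)$ and the second only on $\pi_2(l,2v)$. Combining with the coefficients $n^{(o)}$ cancels both and leaves $\Tr(\gamma w_o(\alpha)f_0f_1)$. These values determine $f_0f_1$. The bandwidth is at most $(sn^s+2(n+1)^s)(\frac{\log q}m+1)$, and $m/n^s\to s-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
A nonzero polynomial of degree less than $|S|$ does not vanish on all tuples from $S$. So each scheme above can be run on a subset of any sufficiently large $S$. For (a), apply Lemmas~\ref{lem:align} and~\ref{lem:patterns}(b) to $h=f$. For (b) with $q$ odd, apply them to $h=f^2$ with $K=2k-1$ and $r=1$. For $q$ even and $k=2$, use the last scheme on $s'$ servers, where $(s'+2)/(s'-2)<1+\eps$.
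\end{proof}

\section{Proof of the Upper Bound in the Main Theorem}

\subsection{An Approximate Taylor Expansion}

We write $[z^m]$ for the coefficient of $z^m$ in a power series. Given $\theta\in\F_q$ and a rational function $u(T)$ defined at $\theta$, we write
\[\bar u=u(\theta)\in\F_q,\qquad\tilde u=u(\theta+z)\in\F_q[[z]].\]
The next lemma gives a map $\sigma$ that behaves like $\bar u\mapsto\tilde u$, up to a small set $\cK$ of carries.

\begin{lemma}\label{lem:lift}
Fix an integer $C\ge2$ and $0<\eta\le1/9$. For every sufficiently large prime power $q$ there are $\theta\in\F_q$, an integer $N\ge1$, a precision $U$ with $U=p$ or $U\ge1/\eta$, a set $\cK\subseteq\F_q$, and a map $\sigma:\F_q\to\F_q[z]$ with $[z^0]\sigma(y)=y$, such that the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item If $P\in\Z[T]$ is nonzero modulo $p$ and has degree at most $CN$ and height at most $CNU$, then $P(\theta)\ne0$.
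\item Let $u_1,\dots,u_h\in\Z[T]$ have degree and height at most $C$, where $h\le C$. If $\sum_l\bar u_ly_l=0$, then $[z^m]\sum_l\tilde u_l\,\sigma(y_l)\in\cK$ for all $m\in[0,C]$.
\item $\log(2|\cK|)\le\eta N\log U$ and $N\log U\le\eta\log q$.
\item There is a function of $y\in\F_q$, with at most $\eta\log q$ output bits, that determines $\ph{\kappa\theta^ly}$ to within $\eta/U$ for all $\kappa\in\cK$ and $l\in[0,CN]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Large extension degree.} Suppose that $e\ge e_0$, where $e_0=e_0(C,\eta)$ is large. Let $\theta$ generate $\F_q$ over $\F_p$, with minimal polynomial $P_\theta$. Take $U=p$ and $N=\lfloor\sqrt e\rfloor$. Write $y=Y(\theta)$ with $Y\in\F_p[T]$ of degree less than $e$, and put $\sigma(y)=Y(\theta+z)$.

Property (L1) holds because $CN<e$. In (L2) we have $\sum_lu_lY_l=VP_\theta$ in $\F_p[T]$, with $\deg V<C$. So we may let $\cK$ be the $\F_p$-span of the $C(C+1)$ elements $[z^m](\theta+z)^aP_\theta(\theta+z)$, for $a\in[0,C-1]$ and $m\in[0,C]$. Then (L3) holds for large $e$. For (L4), output $\Tr(\kappa\theta^ly)$ for each of these generators $\kappa$ and each $l$. This takes $O_C(\sqrt e\log p)$ bits.

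\emph{Bounded extension degree.} Suppose that $e<e_0$. Fix $n$ large in terms of $C,\eta,e_0$. As $q$ is large, we may assume that $p$ is large in terms of $n$. Take
\[U=\lceil p^{1/n^4}\rceil,\qquad B=U^n,\qquad\theta=B\bmod p,\qquad N=n^2.\]
The \emph{digit polynomial} of an integer $y\ge0$ is the polynomial $Y$ with coefficients in $[0,B-1]$ and $Y(B)=y$. Its degree is less than $n^3$ if $y<p$. Fix a basis $\zeta_1,\dots,\zeta_e$ of $\F_q$ over $\F_p$. For $y=\sum_by_b\zeta_b$ with $y_b\in[0,p-1]$, put $\sigma(y)=\sum_b\zeta_bY_b(B+z)$, where $Y_b$ is the digit polynomial of $y_b$.

In (L1), the height of $P$ is less than $B$. So $0<|P(B)|<B^{Cn^2+1}<p$, as required.

For (L2), put $C_1=C^2(C+1)$. Let $\mathcal R$ be the set of $R\in\Z[T]$ of degree less than $n^3+C$ and height at most $C_1B$ such that $R(B)=wp$ for an integer $w$ with $|w|<B^{C+1}$. Since $\theta\in\F_p$, the relation in (L2) holds in each coordinate $b$, and so $\sum_lu_lY_{l,b}\in\mathcal R$. Thus (L2) holds with
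\[\cK=\Big\{[z^m]\sum_b\zeta_bR_b(B+z):m\in[0,C],\ R_1,\dots,R_e\in\mathcal R\Big\}.\]
Given $w$, each coefficient of $R\in\mathcal R$ is determined modulo $B$ by the lower ones, and so has at most $2C_1+1$ possible values. Hence $|\mathcal R|=O_n(B^{C+1})$ and
\[\log(2|\cK|)\le e_0(C+1)\,n\log U+O_n(1).\]
Together with $N\log U=(1+o(1))(\log p)/n^2$, this gives (L3).

For (L4), take $R\in\mathcal R$ and write its integer $w$ as $\sum_{0\le a<(C+1)n}w_aU^a$ with $|w_a|<U$. Let $P_a$ be the digit polynomial of $U^ap$. The polynomial $R-\sum_aw_aP_a$ vanishes at $B$, and it has degree at most $n^3+C$ and height $O_n(UB)$. So it equals $(T-B)V$ for some $V\in\Z[T]$. Solving for the coefficients of $V$ from the lowest upwards shows that its height is at most $O_n(UB)/(B-1)=O_n(U)$. Now
\[R(B+z)=\sum_aw_aP_a(B+z)+zV(B+z).\]
It follows that each $\kappa\theta^l$ in (L4) is an integer combination, with coefficients $O_n(U)$, of the elements
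\[\zeta_bB^l\,[z^m]P_a(B+z)\qquad\text{and}\qquad\zeta_bB^h,\]
where $b\le e$, $l\le Cn^2$, $m\le C$, $a<(C+1)n$ and $h\le n^3+Cn^2+C$. These elements do not depend on $\kappa$, and there are $O_{C,e_0}(n^3)$ of them. For each such element $\xi$, output $\ph{\xi y}$ to within $U^{-3}$. This takes $O_{C,e_0}(n^3\log U)\le\eta\log q$ bits. It determines $\ph{\kappa\theta^ly}$ to within $O_n(U^{-2})\le\eta/U$.
\end{proof}

\subsection{A Grid of Servers}

We now begin the proof of Theorem~\ref{thm:main}(b). Fix $S\subseteq\F_q$ with $|S|\ge\delta q$. Let $J=[0,k-1]^2\setminus\{(i,j)\}$; this set indexes the unwanted products. Choose $n$ with $(1+1/n)^{|J|}\le1+\eps$. Let $n'$ be given by Theorem~\ref{thm:erdos} for $|J|$ sets of size $n+1$ and density $\delta/2$.

Enumerate the pairs $(\nu,x)\in J\times[n']$. For the $h$-th pair, let $D=D_{\nu,x}$ be one of $(8k)^h$ and $(8k)^h+1$ that is not divisible by $p$. For $\nu=(a,b)$, define a polynomial $u=u_{\nu,x}$, a rational function $\omega_{\nu,x}$ and an integer $m_\nu$ as follows.
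\begin{itemize}
\item If $a+b\ne i+j$, put $u=T^D$, $\omega_{\nu,x}=u^{i+j-a-b}$ and $m_\nu=0$.
\item If $a+b=i+j$, then $a\ne i$. Write $i-a=\tau_\nu m_\nu$, where $m_\nu\ge1$ is a power of $p$ and $p\nmid\tau_\nu$. Put $u=1+T^D$ and $\omega_{\nu,x}=\tau_\nu(u'/u)^{m_\nu}$, where $u'=du/dT$.
\end{itemize}
Modulo $p$, the order of $\omega_{\nu,x}$ at $T=0$ is $(i+j-a-b)D$ in the first case and $m_\nu(D-1)$ in the second. Its absolute value lies between $D-1$ and $2kD$, so it exceeds the sum of the earlier absolute values. Therefore different subsets of the $\omega_{\nu,x}$ have products of different orders. Let $L$ be one more than twice the sum of all these absolute values. Put $M=\sum_\nu m_\nu$ and $\Pi=\prod_{\nu,x}u_{\nu,x}^{2k}$.

The numbers $L$ and $M$, and the degrees and heights of the polynomials $u_{\nu,x}$, $\alpha_x$, $c_x$ and $w_x$ of this subsection, are bounded in terms of $k$ and $n'$ only. Choose $C$ sufficiently large in terms of these bounds. Put $H=2^{|J|}$, and take a small $\eta\le\min\{1/(8H),1/U_0(H,\eps)\}$, to be fixed at the end. Apply Lemma~\ref{lem:lift}. By (L1), all $\bar u_{\nu,x}$ are nonzero.

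For a grid point $x\in[n']^J$, let $\alpha_x=\prod_\nu u_{\nu,x_\nu}$. By averaging, some $\rho\in\F_q^*$ satisfies $\rho\bar\alpha_x\in S$ for at least a $\delta/2$ fraction of the points $x$. By Theorem~\ref{thm:erdos}, these points include a subgrid with sides of size $n+1$. We relabel this subgrid as $[0,n]^J$. We replace $f(X)$ by $f(\rho X)$ and $S$ by $\rho^{-1}S$, which multiplies $f_if_j$ by the known constant $\rho^{i+j}$. We may thus assume that $\bar\alpha_x\in S$ for all $x\in[0,n]^J$. Define
\[
c_x=\Pi\prod_{\nu=(a,b)\in J}u_{\nu,x_\nu}^{-a},\qquad
d_x=\prod_{\nu=(a,b)\in J}u_{\nu,x_\nu}^{-b},\qquad
w_x=\Pi\prod_{\nu\in J}(\omega_{\nu,x_\nu}-\omega_{\nu,0}).
\]
The factor $\Pi$ ensures that $c_x,w_x\in\Z[T]$.

\begin{observation}\label{obs:indep}
The $Nn^{|J|}$ elements $\theta^{Ll}\bar w_x$, for $l\in[0,N-1]$ and $x\in[n]^J$, are $U$-independent.
\end{observation}
\begin{proof}
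The functions $T^{Ll}\Pi\prod_\nu\omega_{\nu,x_\nu}$, for $l\in[0,N-1]$ and $x\in[0,n]^J$, have distinct orders at $0$ modulo $p$. So they are linearly independent over $\F_p$. Expand the polynomials $T^{Ll}w_x$, $x\in[n]^J$, in these functions. The function with index $(l,x)$ occurs in $T^{Ll}w_x$ and in no other, so these polynomials are also independent over $\F_p$. A nontrivial combination of them with coefficients of absolute value less than $U\le p$ is therefore nonzero modulo $p$. By the choice of $C$, (L1) applies to it.
\end{proof}

For an array $(Y_x)_{x\in[0,n]^J}$ and a point $x\in[n]^J$, define the mixed difference
\[\nabla Y_x=\sum_{I\subseteq J}(-1)^{|I|}Y_{x^I},\]
where $x^I$ is $x$ with the coordinates in $I$ replaced by $0$.

\begin{lemma}\label{lem:mixed}
Let $\gamma\in\F_q$, and let $F_0,\dots,F_{k-1}\in\F_q[z]$ satisfy $F_a(0)=\gamma f_a$. Put
\[Y_x=\bar d_xf(\bar\alpha_x)\cdot[z^M]\sum_a\tilde c_x\tilde\alpha_x^aF_a.\]
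Then $\nabla Y_x=\gamma\,\bar w_x\,f_if_j$ for all $x\in[n]^J$.
\end{lemma}
\begin{proof}
Expanding the definition gives
\[Y_x=[z^M]\ \tilde\Pi\sum_{a',b'}F_{a'}f_{b'}\prod_{\nu=(a,b)\in J}\tilde u_{\nu,x_\nu}^{\,a'-a}\,\bar u_{\nu,x_\nu}^{\,b'-b}.\]
A summand with $(a',b')\in J$ does not depend on the coordinate $x_{(a',b')}$, so $\nabla$ annihilates it. Only $(a',b')=(i,j)$ remains. With $\psi_{\nu,y}=\tilde u_{\nu,y}^{\,i-a}\,\bar u_{\nu,y}^{\,j-b}$, we get
\[\nabla Y_x=[z^M]\ \tilde\Pi F_if_j\prod_{\nu\in J}(\psi_{\nu,x_\nu}-\psi_{\nu,0}).\]
If $a+b\ne i+j$, then $\psi_{\nu,y}=\bar\omega_{\nu,y}+O(z)$. If $a+b=i+j$, then $m_\nu$ is a power of $p$, and so, with $u=u_{\nu,y}$,
\[\psi_{\nu,y}=\Big(1+\frac{u'(\theta)}{u(\theta)}z+O(z^2)\Big)^{\tau_\nu m_\nu}=1+\bar\omega_{\nu,y}z^{m_\nu}+O(z^{m_\nu+1}).\]
In both cases $\psi_{\nu,x_\nu}-\psi_{\nu,0}=(\bar\omega_{\nu,x_\nu}-\bar\omega_{\nu,0})z^{m_\nu}+O(z^{m_\nu+1})$. As $M=\sum_\nu m_\nu$, only these terms and the constant terms of $\tilde\Pi$ and $F_i$ contribute to the coefficient of $z^M$.
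\end{proof}

\subsection{The Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The lower bound holds because $g_{i,j}$ is onto. For the upper bound, apply Lemma~\ref{lem:hash} to the elements in Observation~\ref{obs:indep}. By (L3), the resulting set $\Gamma$ satisfies
\begin{equation}\label{eq:gamma}
|\Gamma|\,N\log U_*\le(n^{-|J|}+\eta)\log q.
\end{equation}
Fix distinct $\xi_1,\dots,\xi_k\in S$, and write $f_a=\sum_h\mu_{a,h}f(\xi_h)$ by interpolation. For $\gamma\in\Gamma$ and $x\in[0,n]^J$, put $y_x=f(\bar\alpha_x)$ and
\[F_a^\gamma=\sum_h\sigma\big(\gamma\mu_{a,h}f(\xi_h)\big),\qquad
\kappa_x^\gamma=[z^M]\Big(\sigma(\gamma\bar c_xy_x)-\sum_a\tilde c_x\tilde\alpha_x^aF_a^\gamma\Big).\]
Then $F_a^\gamma(0)=\gamma f_a$. We have $\kappa_x^\gamma\in\cK$, by (L2) applied to the relation
\[1\cdot\gamma\bar c_xy_x-\sum_{a,h}\bar c_x\bar\alpha_x^a\cdot\gamma\mu_{a,h}f(\xi_h)=0.\]
Moreover, $\kappa_x^\gamma$ is a sum of $k^2+1$ terms, each of which one server can compute by itself.

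For each $x\in[0,n]^J$, the following messages are sent. All of them are sent simultaneously, and a server with several roles sends the messages for each role.
\begin{enumerate}
\item For each $\gamma\in\Gamma$ and $l\in[0,N-1]$, server $\bar\alpha_x$ sends the digit of $\theta^{Ll}\,\bar d_xy_x\cdot[z^M]\sigma(\gamma\bar c_xy_x)$.
\item For each $\gamma\in\Gamma$, the servers $\bar\alpha_x,\xi_1,\dots,\xi_k$ communicate $\kappa_x^\gamma$ using Lemma~\ref{lem:promise}.
\item Server $\bar\alpha_x$ sends the value at $\bar d_xy_x$ of the function in (L4).
\end{enumerate}

\emph{Correctness.} Let $Y_x^\gamma$ be the array of Lemma~\ref{lem:mixed} for the polynomials $F_a^\gamma$. Then
\[\theta^{Ll}Y_x^\gamma=\theta^{Ll}\,\bar d_xy_x\cdot[z^M]\sigma(\gamma\bar c_xy_x)-\kappa_x^\gamma\,\theta^{Ll}\,\bar d_xy_x.\]
Apply $\ph{\cdot}$ to this identity. The first kind of message gives the first term on the right to within $1/(8HU)$. The other two kinds give the second term to within $\eta/U\le1/(8HU)$. A mixed difference has $H$ terms. So by Lemma~\ref{lem:mixed}, the user knows $\ph{\gamma\theta^{Ll}\bar w_xf_if_j}$ to within $1/(4U)$ for all $\gamma$, $l$ and $x\in[n]^J$. By the choice of $\Gamma$, this determines $f_if_j$.

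\emph{Bandwidth.} The implied constants below depend only on $k$, $n$ and $\eps$. By \eqref{eq:gamma}, the messages of the first kind cost at most
\[(n+1)^{|J|}\big((1+\eps)|\Gamma|N\log U_*+1\big)\le(1+\eps)^2\log q+O(\eta\log q+1).\]
By (L3) and \eqref{eq:gamma}, those of the second kind cost $O(|\Gamma|\,\eta N\log U)=O(\eta\log q)$. By (L4), those of the third kind cost $O(\eta\log q)$. For small $\eta$ and large $q$, the total is at most $(1+\eps)^3\log q$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\appendix
\section{\texorpdfstring{A 45-bit scheme over $\mathrm{GF}(7^9)$}{A 45-bit scheme}}\label{app}

Let $q=7^9$, $k=2$ and $s=q$, so that the only choice of $S$ is $\F_q$. Let $\theta$ generate $\F_q$ over $\F_7$. Let $u$ range over $\{1,\theta,\theta^2\}$ and $w$ over $\{1,\theta^3,\theta^6\}$. The user downloads the following $15$ elements of $\F_7$:
\begin{itemize}
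\item for each $u$ and $w$, from server $u/w$, the value $A_{u,w}=\Tr(w^2f(u/w)^2)=\Tr((wf_0+uf_1)^2)$;
\item for each $w$, from server $0$, the value $B_w=\Tr(w^2f_0^2)$;
\item for each $u$, from server $-u$, the value $C_u=\Tr((f_0-uf_1)^2)$.
\end{itemize}
She computes
\[D_u=\tfrac12(A_{u,1}+C_u)-B_1=\Tr(u^2f_1^2),\qquad\tfrac12(A_{u,w}-B_w-D_u)=\Tr(uw\,f_0f_1).\]
The nine products $uw$ form a basis of $\F_q$ over $\F_7$, so she learns $f_0f_1$. At three bits per element, the bandwidth is $45$. The right side of \eqref{eq:BW} is $2\log(7^9-1)-3>47$.

There is a gap in the reduction from mQM to pQM in \cite{BW26}. That reduction replaces a leakage set $T$ at server $\alpha$ by the set $V$ of values $f(1)$ of the admissible lines with $f(\alpha)\in T$. For the other value of the leaked bit, the projected algorithm uses the complement of $V$. The argument needs instead the set obtained in the same way from the complement of $T$. When $\alpha\ne1$, the value $f(1)$ does not determine $f(\alpha)$, and these two sets are in general different.

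\end{document}
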